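# Root-n specification tests for the Tobit model with proportionally many regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based specification tests for the Tobit model have been justified for a fixed number $p$ of regressors. This paper gives a test whose multiplier bootstrap controls size uniformly over all designs, dimensions and coefficient vectors, with the scale unknown. The test detects nonlinearity in the index at the rate $n^{-1/2}$ when $p$ is proportional to $n$. It requires neither sparsity nor a consistent estimator of the coefficients. It rests on a one-sided randomization that turns the Tobit model into an exact linear model on a subsample. For Gaussian designs the fraction of uncensored observations is a sharp threshold for $p/n$: below it the parametric rate holds however strong the signal, and above it every valid test is powerless when the signal is strong. When $p=o(n)$, a second test reproduces the fixed-dimensional limit of the score-based empirical process and loses no local power. The randomization also gives root-$n$ confidence intervals for a coefficient with proportionally many controls.

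## 1 Introduction

The Tobit model is the standard description of outcomes with a mass at a boundary, such as hours of work or top-coded earnings. Its estimators are inconsistent when the latent regression is misspecified, so the specification should be checked. Applications often include many controls or several sets of fixed effects, and a useful check must tolerate them.

Existing checks are local or global. Local methods smooth the residuals (Koul, Song and Liu, 2014) and lose power quickly as the dimension grows. Global methods cumulate the residuals (Stute, 1997). Following Stute and Zhu (2002), Li, Song, Wang and Zhang (2026) cumulate the generalized Tobit residual along the estimated index. They reproduce the parameter estimation uncertainty (PEU) by a multiplier bootstrap and obtain power against $n^{-1/2}$ alternatives. Their aim is to escape the curse of dimensionality, but their theory fixes $p$. With $n=100$ and $p=12$ they report a rejection rate of 17.6% at the nominal 10% level.

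The obstacle is the PEU itself, since a linear expansion in $p$ estimated coefficients leaves a quadratic term of order $p/\sqrt n$. For uncensored regressions, residual empirical processes have been justified for $p=o(n^{1/5})$ by Tan and Zhu (2019). Tan, Guo and Zhu (2022) and Hu, Li and Xia (2026) reach $n^{1/3}$ up to logarithms. Janková et al. (2020) and Tan, Tang and Zhu (2026) allow larger $p$ under sparsity. Higher-order corrections reach nearly linear dimension for smooth functionals (Chang and Kuchibhotla, 2026). Tests for every $p<n$ exist in the Gaussian linear model, whose residuals are free of the coefficients (Shah and Bühlmann, 2018), but censoring destroys that property. For censored data, Honoré (1992, 2024) removes one-way fixed effects. Sun and Taylor (2014) give exact conditional intervals for a coefficient when the scale is known, without a rate for their length.

This paper makes three contributions.

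1. We construct a test whose size is at most $\tau+O(n^{-1/9})$ at nominal level $\tau$, with no condition on the design, the dimension or the coefficients.
2. We prove that it has root-$n$ power when $p$ is proportional to $n$, and we find the exact range of $p/n$ in which this is possible uniformly in the signal strength.
3. For $p=o(n)$ we recover the full limit theory and local power of the test of Li et al. (2026), with no logarithmic loss in the dimension.

Several ingredients are classical. Our basic identity is an integration by parts (Hudson, 1978; Stein, 1981), in the form that the scores of two independent summands have the same conditional mean given their sum (Blachman, 1965). Weights that vanish at the boundary underlie the moment equations of Amemiya (1973) and the score matching of Hyvärinen (2007). Adding Gaussian noise to set information aside is data fission (Tian and Taylor, 2018; Leiner et al., 2025). Powers of the fitted index go back to Ramsey (1969), and offsetting estimation noise by a reduced variance is in the spirit of Stefanski (1989). The new step is to select observations by a one-sided randomization, which removes the selection bias exactly.

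Section 2 constructs the test. Section 3 states its properties and treats $p=o(n)$. Section 4 concludes. Assumptions and proofs are in Appendix A.

## 2 The Randomized Score-based Specification Test

### 2.1 Testing Framework

We observe regressors $X_i\in\mathbb R^p$, which form the rows of a matrix $\mathbf X$, and responses
$$
Y_i=\max(0,\mu_i+e_i),\qquad e_i\ \text{i.i.d. }N(0,\sigma^2),\qquad i=1,\dots,n.
$$
The scale $\sigma$ is unknown, and the null hypothesis is
$$
H_0:\ \mu=\mathbf X\beta\quad\text{for some }\beta\in\mathbb R^p .
$$

Fix $b>0$. Let $f$ be the density proportional to $\exp(-x/b-b/x)$ on $x>0$, and let $\psi(x)=f'(x)/f(x)=b/x^2-1/b$. Draw $\Gamma_i,\Gamma_i'\sim f$ and $\xi_i\sim N(0,1)$, independently of each other and of the data. Retain the observations in
$$
J=\{i:Y_i>\Gamma_i+\Gamma_i'\},
$$
and define
$$
W_i=Y_i+\xi_i,\qquad S_i=\psi(\Gamma_i)+\xi_i,\qquad S_i'=\psi(\Gamma_i'),\qquad \nu_i(v)=v+v^2(1+2b/\Gamma_i^3).
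$$
We call $\mathcal D=(\mathbf X,J,(W_i,\Gamma_i')_{i\in J})$ the *training data*. They are measurable with respect to the $\sigma$-field $\mathcal F$ generated by $\mathbf X$ and all the triples $(e_i-\Gamma_i,\,e_i+\xi_i,\,\Gamma_i')$.

Lemma A.1 shows that, for $i\in J$,
$$
Y_i=\mu_i+\sigma^2S_i+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid\mathcal F]=0,\qquad \mathbb E[\varepsilon_i^2\mid\mathcal F]=\mathbb E[\nu_i(\sigma^2)\mid\mathcal F], \tag{1}
$$
where the $\varepsilon_i$ are conditionally independent. Thus $S_i$, the score of the artificial noise, does the work of the inverse Mills ratio. Unlike the Mills ratio, it does not involve $\beta$. Under $H_0$ the coefficients can therefore be removed exactly by a linear projection.

From now on vectors are restricted to $J$, and $\|v\|_{q,n}=(n^{-1}\sum_{i\in J}|v_i|^q)^{1/q}$. Let $P$ be the orthogonal projection of $\mathbb R^J$ onto the span of the retained columns of $\mathbf X$. Put $M=I-P$ and $r=\operatorname{tr}M$.

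### 2.2 The Test Statistic and the Multiplier Bootstrap

We estimate the scale first from the training data, and then by instrumental variables in (1):
$$
\tilde\sigma^2=\frac{W^\top MW-r}{r+W^\top MS'},\qquad w_0=M(W-\tilde\sigma^2S'),\qquad \hat\sigma^2=\frac{w_0^\top Y}{w_0^\top S},\qquad Z=Y-\hat\sigma^2S. \tag{2}
$$
Call weight vectors $w_1,\dots,w_N$ *admissible* if they are functions of $\mathcal D$, $N\le\sqrt n$, and $\|w_k\|_{4,n}\le1$ for each $k$. Define
$$
T_n=\max_{1\le k\le N}\frac{|w_k^\top Z|}{\sqrt n},\qquad
T_n^*=\max_{1\le k\le N}\Big|\frac1{\sqrt n}\sum_{i\in J}V_i\,\nu_i(\tilde\sigma^2)^{1/2}(w_{ki}-\hat g_kw_{0i})\Big| .
$$
Here $\hat g_k=w_k^\top S/w_0^\top S$, and the multipliers $V_i$ are independent $N(0,1)$. The term $\hat g_kw_0$ accounts for the only remaining PEU, that of the scalar $\sigma^2$.

Let $\hat c_\tau$ be the conditional $(1-\tau)$-quantile of $T_n^*$. Set $\hat c_\tau=\infty$ if $\tilde\sigma^2\le0$ or a denominator in (2) vanishes. Using admissible weights with $Mw_k=w_k$, the test rejects $H_0$ when
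$$
r\ge n/\log n\quad\text{and}\quad T_n>\hat c_\tau+1/\log n. \tag{3}
$$

One may take $w_k$ proportional to $M(I\{\tilde\eta_i\le t_k\})_{i\in J}$ for any index $\tilde\eta$ fitted to $\mathcal D$, which gives a Kolmogorov–Smirnov-type statistic. When $p\asymp n$, however, the fitted index is generally inconsistent. To guarantee power we use unbiased estimates of the powers of the true index. Put
$$
\mathcal E_j(\theta;v)=\exp\{\theta W_j-(1+v)\theta^2/2\}\,\frac{f(\Gamma_j'-v\theta)}{f(\Gamma_j')}.
$$
Let $F_{ki}(v)$ be the coefficient of $\theta^k$ in the Taylor expansion of $\prod_{j\in J}\mathcal E_j(P_{ij}\theta;v)$ at zero. By Lemma A.1(iii), under $H_0$ the mean of $F_{ki}(\sigma^2)$ given $J$ is $(X_i^\top\beta)^k/k!$, whatever the design.

Write $F_k=F_k(\tilde\sigma^2)$, and let $\Pi_l$ be the Euclidean projection onto the convex set $\{w:Mw=w,\ \|w\|_{4,n}\le l\}$. The *index weights* are
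$$
w_{kl}=\frac{\Pi_l(F_k/\|F_k\|_{2,n})}{(k+1)\,l^2},\qquad 0\le k\le\log n,\quad 1\le l\le\log n, \tag{4}
$$
with $0/0=0$. They are admissible for large $n$.

## 3 Asymptotic Properties

### 3.1 Null Distribution and Bootstrap Validity

Let $\mathcal A_n=\{r\ge n/\log n\}$ and $R_n=\max_k n^{-1/2}|w_k^\top(Z-\mu)|$.

**Theorem 3.1.** *Suppose that Assumption (A1) holds and the weights are admissible.*

*(i) There is a constant $C$, depending only on $b$, $\tau$ and the constant $K$ in (A1), such that*
$$
\mathbb P\Big(\mathcal A_n,\ R_n>\hat c_\tau+\tfrac1{\log n}\Big)-Cn^{-1/9}\le\tau\,\mathbb P(\mathcal A_n)\le\mathbb P\Big(\mathcal A_n,\ R_n>\hat c_\tau-\tfrac1{\log n}\Big)+Cn^{-1/9}.
$$

*(ii) If $n/r$ and $\sum_{k=1}^N\|w_k\|_{4,n}^2$ are $O_p(1)$, then so are $\hat c_\tau$ and $R_n$.*

Under $H_0$, Assumption (A1) only keeps $\sigma$ in a compact interval. If also $Mw_k=w_k$, then $R_n=T_n$. This gives the first part of the next result. The second part is the case $N=1$, $w_1=v/\|v\|_{4,n}$.

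**Corollary 3.2.** *Suppose that $H_0$ and (A1) hold.*

*(i) The test (3) rejects with probability at most $\tau+Cn^{-1/9}$, uniformly in $p$, $\mathbf X$ and $\beta$.*

*(ii) Let $v$ be the residual from regressing the first column of $\mathbf X$ on the others over $J$. Consider the interval*
$$
\frac{v^\top Z}{\|v\|^2}\pm\frac{(\hat c_\tau+1/\log n)\|v\|_{4,n}}{\sqrt n\,\|v\|_{2,n}^2},
$$
*taken to be $\mathbb R$ if $v=0$ or $\mathcal A_n$ fails. It covers $\beta_1$ with probability at least $1-\tau-Cn^{-1/9}$, with the same uniformity. Its length is $O_p(n^{-1/2})$ if $n/r$, $\|v\|_{4,n}$ and $1/\|v\|_{2,n}$ are $O_p(1)$.*

**Remark 1.** Discrete regressors, multi-way fixed effects and $\beta=0$ are all covered. The maximum likelihood estimator need not exist.

### 3.2 Local Power and the Dimension Threshold

Write $X_i^\top\beta=\gamma_nz_i$, where $\gamma_n\ge1$ measures the signal strength. Consider the alternatives
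$$
H_{1n}:\ \mu_i=X_i^\top\beta+\frac{\lambda_n}{\sqrt n}\,\Delta_i,\qquad\Delta_i=a(z_i), \tag{5}
$$
where the function $a$ is unknown. The main requirement of Assumption (A2) is that $\Delta$ not be asymptotically collinear with the regressors on the retained sample. The assumption places no bound on the leverages.

**Theorem 3.3.** *Suppose that (A1) and (A2) hold under $H_{1n}$, and that $\lambda_n\le\log n$. If $\lambda_n\to\infty$, however slowly, the test (3) with the index weights (4) rejects with probability tending to one.*

We next ask how large $p$ can be. Let the $X_i$ be i.i.d., each consisting of an intercept and a Gaussian vector with arbitrary nonsingular covariance. Suppose that $z_i\sim N(z_0,1)$, that $z_0$ and $\sigma$ are fixed, and that
$$
p/n\to\kappa\in(0,\infty),\qquad\mathbb P(X_i^\top\beta+e_i>0)\to\pi_+ .
$$
Let $a$ be bounded, continuous, and nonconstant on $(0,\infty)$.

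**Theorem 3.4.** *(i) If $\kappa<\pi_+$ and $b<\sigma(\pi_+-\kappa)/2$, the conclusion of Theorem 3.3 holds for every such sequence $\gamma_n\ge1$.*

*(ii) Suppose that $\kappa>\pi_+$, $\gamma_n\to\infty$, $1\le\lambda_n\le\sqrt n$ and $\log\lambda_n=o(\gamma_n^2)$. Let $\varphi_n$ be any tests, possibly randomized and using the true $\sigma$, such that $\limsup_n\sup_{\mathbf X,\beta}\mathbb E_{H_0}[\varphi_n\mid\mathbf X]\le\tau$. Then their power against $H_{1n}$ is at most $\tau+o(1)$.*

For example, let $\gamma_n=\log n$. Below the threshold, departures of order $n^{-1/2}$ are detectable. Above it, even departures of order one are not. Part (ii) concerns strong signals, and we make no impossibility claim for bounded $\gamma_n$.

### 3.3 The Case $p=o(n)$

The test (3) discards the censored observations. We now show that no information need be lost when $p=o(n)$. Put $d=I(y>0)$, $z=(y-x^\top\beta)/\sigma$ and $z'=-x^\top\beta/\sigma$. The generalized residual and the Tobit score are
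$$
m=dz-(1-d)\frac{\phi(z')}{\Phi(z')},\qquad
\mathbf s=\frac1\sigma\Big(m\,x^\top,\ d(z^2-1)-(1-d)z'\frac{\phi(z')}{\Phi(z')}\Big)^\top .
$$
Let $\Sigma_t=m\,I(x^\top\beta\le t)-\rho_t^\top\mathbf s$ be the residual of the $L^2$ projection of $m\,I(x^\top\beta\le t)$ on $\mathbf s$. Define the oracle process
$$
\mathbb U_n(t)=n^{-1/2}\sum_{i=1}^n\Sigma_t(X_i,Y_i).
$$
For fixed $p$, this is the first-order representation of the process of Li et al. (2026, Section 3.4).

Let $L=\lceil\log(n/p)\rceil$ and $\mathcal T_n=\{k/L:k\in\mathbb Z,\ |k|\le L^2\}$. Set aside three blocks of $n_0=\lfloor n/L\rfloor$ observations, leaving a main block of size $n_1=n-3n_0$.

**Step 1.** On the first block, let $\bar\sigma^2$ be the estimator $\tilde\sigma^2$ in (2). Let $\bar\beta$ be the least squares coefficient of $Y_i-\bar\sigma^2S_i$ on $X_i$ over the retained observations. Write $\bar m$ and $\bar{\mathbf s}$ for $m$ and $\mathbf s$ at $(\bar\beta,\bar\sigma)$.

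**Step 2.** On the second block, regress $\bar m\,I(X_i^\top\bar\beta\le t)$ on $\bar{\mathbf s}$, with coefficient $\bar\rho_t$. Put $\bar\Sigma_t=\bar m\,I(x^\top\bar\beta\le t)-\bar\rho_t^\top\bar{\mathbf s}$ and
$$
\Psi_t(x;\eta,v)=\int\bar\Sigma_t\big(x,\max(0,\eta+\sqrt v\,y)\big)\phi(y)\,dy .
$$

**Step 3.** On the retained set $J$ of the third block, compute
$$
u_j=\Big(\sum_{i\in J}X_iX_i^\top\Big)^{-1}X_j,\qquad\check\beta=\sum_{j\in J}u_j(Y_j-\bar\sigma^2S_j),\qquad\check\Lambda=\sum_{j\in J}\nu_j(\bar\sigma^2)u_ju_j^\top .
$$

**Step 4.** Summing over the main block, compute
$$
\hat U_n(t)=\frac1{\sqrt{n_1}}\sum_i\Big[\bar\Sigma_t(X_i,Y_i)-\Psi_t\big(X_i;\,X_i^\top\check\beta,\ \max\{\bar\sigma^2-X_i^\top\check\Lambda X_i,\ \bar\sigma^2/2\}\big)\Big],
$$
$$
\hat U_n^*(t)=\frac1{\sqrt{n_1}}\sum_iV_i\bar\Sigma_t(X_i,Y_i).
$$
Reject when $KS_n=\max_{\mathcal T_n}|\hat U_n|$ exceeds the conditional $(1-\tau)$-quantile of $KS_n^*=\max_{\mathcal T_n}|\hat U_n^*|$.

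The idea is that, by (1), the error in $X_i^\top\check\beta$ is almost centered and almost Gaussian. It can therefore stand in for part of the latent error, provided that the variance of the latter is reduced by the same amount.

**Theorem 3.5.** *Suppose that $H_0$ and Assumption (A3) hold and that $p/n\to0$. Then*
$$
\max_{t\in\mathcal T_n}|\hat U_n(t)-\mathbb U_n(t)|=o_p(1),
$$
*and $\mathbb U_n$ converges weakly in $\ell^\infty(\mathbb R)$ to a centered Gaussian process $U_\infty$. Both $KS_n$ and, conditionally in probability, $KS_n^*$ converge in distribution to $\sup_t|U_\infty(t)|$.*

*Consequently the test has asymptotic size $\tau$. Under every contiguous alternative, it agrees with probability tending to one with the oracle test that compares $\sup_t|\mathbb U_n(t)|$ with the limiting quantile.*

## 4 Conclusion

A one-sided randomization makes the Tobit model exactly linear in its coefficients. This gives specification tests and confidence intervals that are valid for every design, and root-$n$ power for Gaussian designs until $p$ reaches the number of uncensored observations. When $p=o(n)$, the dimension has no first-order cost.

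The results are theoretical, and the power guarantees concern local alternatives. Normality is part of the null hypothesis. The finite-sample choice of $b$, and the best attainable power when $p\asymp n$, remain open.

## Appendix A: Proofs

Throughout, $K$ is a fixed constant, and the design is either nonrandom or independent of the errors.

**(A1)** $K^{-1}\le\sigma\le K$, and $\mu=\mathbf X\beta+\delta$, where $\delta$ is determined by the design and $\|\delta\|\le K\log n$.

**(A2)** The function $a$ is continuous with at most polynomial growth, and $\|M\Delta\|_{4,n}=O_p(1)$. With probability tending to one,
$$
n^{-1}\sum_{i=1}^ne^{|z_i|}\le K,\qquad r\ge n/K,\qquad\|M\Delta\|_{2,n}\ge1/K .
$$

**(A3)** For each $n$ the $X_i$ are i.i.d. copies of $X$, the matrix $\mathbb EXX^\top$ is nonsingular, and $K^{-1}\le\sigma\le K$. Whenever $\mathbb E(v^\top X)^2=1$, we have $\mathbb E\exp\{(v^\top X)^2/K^2\}\le2$. The second moment and the density of $X^\top\beta$ are at most $K$. The kernel $\mathbb E\Sigma_t\Sigma_{t'}$ converges pointwise to a limit that is not identically zero.

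Let $\omega_i=(e_i,\Gamma_i,\Gamma_i',\xi_i)$, and define
$$
\varepsilon_i=e_i-\sigma^2S_i,\qquad\zeta_i=e_i+\xi_i-\sigma^2S_i' .
$$
Let $\mathcal G\subset\mathcal F$ be generated by $\mathbf X$ and all the $e_i-\Gamma_i-\Gamma_i'$. Since $J=\{i:\mu_i+e_i-\Gamma_i-\Gamma_i'>0\}$, both $J$ and $M$ are $\mathcal G$-measurable. The $\omega_i$ are independent given either $\sigma$-field.

Let $\mathcal P$ be the class of polynomials in $\sigma^{\pm1},e,\xi,\Gamma^{\pm1},\Gamma'^{\pm1}$. Each member has moments of all orders, bounded uniformly in $\sigma\in[K^{-1},K]$.

An event is *overwhelming* if it fails with probability $O(n^{-D})$ for every $D$, uniformly over the models considered. We write $A=O_\prec(B)$ if $|A|\le n^\epsilon B$ is overwhelming for every $\epsilon>0$. Such bounds hold simultaneously for polynomially many variables. Constants $c,C$ may change from line to line.

**Lemma A.1.** *(i) $\mathbb E[\varepsilon_i\mid\mathcal F]=0$ and $\mathbb E[\varepsilon_i^2\mid\mathcal F]=\mathbb E[\nu_i(\sigma^2)\mid\mathcal F]$.*

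*(ii) Given $\mathcal G$, the variables $\zeta_i,\ \zeta_ie_i,\ \zeta_i\xi_i,\ \zeta_iS_i$ have means $0,\ \sigma^2,\ 1,\ 1$.*

*(iii) For $j\in J$, as power series in $\theta$,*
$$
\mathcal E_j(\theta;\sigma^2)=e^{\theta\mu_j}\sum_{l\ge0}\theta^lH_l(\omega_j),
$$
*where $H_0=1$, and for $l\ge1$ we have $H_l\in\mathcal P$ and $\mathbb E[H_l(\omega_j)\mid\mathcal G]=0$.*

**Proof of Lemma A.1.** Let $q$ be the density of $\omega_i$ on $\mathbb R^4$. Because $f$ vanishes to infinite order at zero, $gq$ is a Schwartz function for every $g\in\mathcal P$. Let $D$ be a directional derivative, and let $k$ be bounded, measurable and constant along that direction. Fubini's theorem gives
$$
\int k\,D(gq)=0. \tag{6}
$$

The generators of $\mathcal F$ are constant along $D=\partial_e+\partial_\Gamma-\partial_\xi$, and $Dq/q=-\varepsilon/\sigma^2$. Hence $\mathbb E[\varepsilon g\mid\mathcal F]=\sigma^2\mathbb E[Dg\mid\mathcal F]$. Take $g=1$ and $g=\varepsilon$, and note that $\sigma^2D\varepsilon=\nu(\sigma^2)$. This proves (i).

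The generators of $\mathcal G$ are constant along $D'=\sigma^2\partial_e+\sigma^2\partial_{\Gamma'}+\partial_\xi$, and $D'q/q=-\zeta$. Hence $\mathbb E[\zeta g\mid\mathcal G]=\mathbb E[D'g\mid\mathcal G]$, which gives (ii).

Finally,
$$
\mathcal E_j(\theta;\sigma^2)=e^{\theta\mu_j}\,q\big(\omega_j-\theta(\sigma^2,0,\sigma^2,1)\big)/q(\omega_j).
$$
Thus $H_l=(-D')^lq/(l!\,q)$, and (iii) follows from (6) with $g=H_{l-1}$. $\square$

**Lemma A.2.** *Assume (A1). Let $A_i=A(\omega_i)$ and $B_i=B(\omega_i)$ with $A,B\in\mathcal P$. Let $\mathcal H$ be $\mathcal F$ or $\mathcal G$, and let $v$ be $\mathcal H$-measurable. Then*
$$
v^\top(A-\mathbb E[A\mid\mathcal H])=O_\prec(\|v\|),\qquad A^\top MB-\mathbb E[A^\top MB\mid\mathcal G]=O_\prec(\sqrt n). \tag{7}
$$
*Moreover, on $\mathcal A_n$,*
$$
\tilde\sigma^2-\sigma^2=O_\prec(n^{-1/2}),\quad w_0^\top S=r+O_\prec(\sqrt n),\quad\|w_0\|_\infty+|w_0^\top\delta|=O_\prec(1),\quad\|w_0\|_{4,n}=O_p(1).
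$$

**Proof of Lemma A.2.** For independent centered $x_i$ and $s\ge2$, the inequalities of Whittle (1960) give
$$
\|v^\top x\|_{L^s}\le C_s\|v\|\max_i\|x_i\|_{L^s},\qquad\|x^\top Mx-\mathbb Ex^\top Mx\|_{L^s}\le C_s\|M\|_F\max_i\|x_i\|_{L^{2s}}^2 .
$$
The variables $\mathbb E[|A_i|^s\mid\mathcal H]$, $i\le n$, are i.i.d. with all moments bounded, so their maximum is $O_\prec(1)$. Conditional application of these inequalities, with centering and polarization, proves (7).

Write $\tilde\sigma^2=N_0/D_0$ as in (2). We have $MW=M(e+\xi+\delta)$ and $M(W-\sigma^2S')=M(\zeta+\delta)$. By (7) and Lemma A.1(ii),
$$
N_0-\sigma^2D_0=(e+\xi+\delta)^\top M(\zeta+\delta)-(1+\sigma^2)r=O_\prec(\sqrt n). \tag{8}
$$
Lemma A.1(ii) also gives $\operatorname{Var}(e_i\mid\mathcal G)\ge\sigma^4/\mathbb E[\zeta_i^2\mid\mathcal G]$. By (7) and the Cauchy–Schwarz inequality,
$$
N_0+O_\prec(\sqrt n)\ge\sum_iM_{ii}\operatorname{Var}(e_i\mid\mathcal G)\ge\frac{\sigma^4r^2}{\sum_i\mathbb E[\zeta_i^2\mid\mathcal G]}\ge\frac{cr^2}n, \tag{9}
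$$
where the last inequality is overwhelming. Together, (8) and (9) give the bound for $\tilde\sigma^2$.

It follows that $w_0-M\zeta=M\delta+(\sigma^2-\tilde\sigma^2)MS'$ has Euclidean norm $O_\prec(1)$. By (7) and Lemma A.1(ii), we have $\|M\zeta\|_\infty+|\delta^\top M\zeta|=O_\prec(1)$ and $S^\top M\zeta=r+O_\prec(\sqrt n)$. The row and column sums of $(M_{ij}^2)$ are at most one, so
$$
\sum_i\mathbb E[(M\zeta)_i^4\mid\mathcal G]\le3\sum_i\Big(\sum_jM_{ij}^2\,\mathbb E[\zeta_j^4\mid\mathcal G]^{1/2}\Big)^2\le3\sum_j\mathbb E[\zeta_j^4\mid\mathcal G]=O_p(n).
$$
The remaining claims follow. $\square$

**Lemma A.3.** *Assume (A1), (A2) and (5) with $\lambda_n\le\log n$. Fix $k$, and let $v$ be $\mathcal G$-measurable with $\|v\|_{2,n}=O_p(1)$. Writing $z^k=(z_i^k)_{i\in J}$,*
$$
\|F_k\|_{2,n}=O_p(\gamma_n^k),\qquad v^\top F_k=\gamma_n^k\{v^\top z^k/k!+o_p(n)\}.
$$

**Proof of Lemma A.3.** *Step 1 (known scale).* Put $\tilde z=P\mu/\gamma_n=z+P\delta/\gamma_n$. With probability tending to one, $\|\tilde z\|_\infty\le C\log n$, and $\|\tilde z^j-z^j\|\le C_j(\log n)^j$ for each fixed $j$. By Lemma A.1(iii),
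$$
F_{ki}(\sigma^2)=\sum_{l=0}^k\frac{(\gamma_n\tilde z_i)^{k-l}}{(k-l)!}Q_{li},\qquad Q_{li}=\sum_{|\alpha|=l}\ \prod_{j\in J}P_{ij}^{\alpha_j}H_{\alpha_j}(\omega_j),
$$
where $\alpha$ ranges over multi-indices and $Q_{0i}=1$.

Let $\chi_j=\max_{0\le l\le k}\mathbb E[H_l(\omega_j)^2\mid\mathcal G]\ge1$. Terms whose multi-indices have different supports are orthogonal given $\mathcal G$, and each support carries at most $2^l$ multi-indices. Hence, for $\mathcal G$-measurable $y$ and $l\ge1$,
$$
\mathbb E[(y^\top Q_l)^2\mid\mathcal G]\le2^l\max_j\chi_j^l\sum_{j_1,\dots,j_l}\Big(\sum_iy_iP_{ij_1}\cdots P_{ij_l}\Big)^2=2^l\max_j\chi_j^l\;y^\top P^{\circ l}y .
$$
The entrywise power satisfies $P^{\circ l}\preceq I$ by the Schur product theorem, so the right side is $O_\prec(\|y\|^2)$. Taking $y_i=v_i\tilde z_i^{k-l}$ gives the second claim for $F_k(\sigma^2)$.

The same orthogonality gives $\mathbb E[Q_{li}^2\mid\mathcal G]\le2^l(\sum_jP_{ij}^2\chi_j)^l$. By Jensen's inequality,
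$$
\sum_i\mathbb E[Q_{li}^2\mid\mathcal G]^2\le4^l\sum_j\chi_j^{2l}=O_p(n).
$$
Since $\sum_i\tilde z_i^{4(k-l)}=O_p(n)$, the Cauchy–Schwarz inequality gives the first claim for $F_k(\sigma^2)$.

*Step 2 (estimated scale).* Expand $\log\mathcal E_j(\theta;v)=\sum_{l\ge1}\kappa_{lj}(v)\theta^l$. Then $\kappa_{1j}(v)=W_j-vS_j'$, and for $l\ge2$ the coefficient $\kappa_{lj}(v)$ is a polynomial in $v$ and $1/\Gamma_j'$. The quantity $F_{ki}(v)$ is a fixed polynomial of degree $k$ in the sums $c_{li}(v)=\sum_jP_{ij}^l\kappa_{lj}(v)$, $l\le k$.

We have $c_1(\sigma^2)=P\mu+P\zeta$, and $\sum_j|P_{ij}|^l\le1$ for $l\ge2$. Lemma A.2 therefore gives
$$
\|c_l(\sigma^2)\|_\infty=O_\prec(\gamma_n),\qquad\|c_l(\tilde\sigma^2)-c_l(\sigma^2)\|=O_\prec(1)
$$
on the event in (A2). Thus $\|F_k-F_k(\sigma^2)\|=O_\prec(\gamma_n^k)$, which is negligible in both claims. $\square$

**Lemma A.4.** *Let $x_i$ be independent centered scalars, and let $\mathbf a_i\in\mathbb R^N$. Let $G$ be centered Gaussian with the covariance of $U=\sum_i\mathbf a_ix_i$. Let $G'$ be centered Gaussian with covariance entries within $\varkappa$ of those of $G$. For $0<u\le1$ and all $y$,*
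$$
\mathbb P(\|U\|_\infty>y+u)\le\mathbb P(\|G\|_\infty>y)+Cu^{-3}\log^2(2N)\sum_i\|\mathbf a_i\|_\infty^3\,\mathbb E|x_i|^3,
$$
$$
\mathbb P(\|G'\|_\infty>y+u)\le\mathbb P(\|G\|_\infty>y)+Cu^{-2}\log(2N)\,\varkappa .
$$
*Each inequality also holds with the two vectors interchanged.*

**Proof of Lemma A.4.** This is the smoothing argument of Chernozhukov, Chetverikov and Kato (2013). Take $s=2\log(2N)/u$. The function $s^{-1}\log\sum_k2\cosh(sv_k)$ lies between $\|v\|_\infty$ and $\|v\|_\infty+u/2$.

Composing it with a smooth step gives a function between $I(\|v\|_\infty>y+u)$ and $I(\|v\|_\infty>y)$. The absolute values of its partial derivatives of order $j\in\{2,3\}$ sum to at most $Cu^{-j}\log^{j-1}(2N)$. Lindeberg's replacement gives the first bound, and Gaussian interpolation gives the second. $\square$

The next two lemmas concern Section 3.3. That procedure is invariant under invertible linear maps of the regressors, so we take $\mathbb EXX^\top=I$. Put $h=p/n_0$. Then $h\ge1/n_0$, and $L^Ch^c\to0$ for all $C,c>0$.

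We use the following consequence of Oliveira (2016, Theorem 1.1). Suppose that $k$ i.i.d. vectors $U_i$ satisfy $\mathbb E(v^\top U)^4\le C\{\mathbb E(v^\top U)^2\}^2$ for all $v$. There is $c>0$, depending only on $C$, such that if their dimension is at most $ck$, then
$$
\mathbb P\Big(k^{-1}\sum_iU_iU_i^\top\succeq\tfrac12\mathbb EUU^\top\Big)\ge1-2e^{-ck}. \tag{10}
$$

Within a block of size $n_0$, define $u_j$ as in Step 3 and put
$$
\Xi=\sum_{j\in J}X_jX_j^\top,\qquad\mathbf d=\sum_{j\in J}u_j\varepsilon_j,\qquad\Lambda=\sum_{j\in J}\bar\nu_ju_ju_j^\top,\qquad\bar\nu_j=\mathbb E[\varepsilon_j^2\mid\mathcal F].
$$
A subscript $-j$ means that the quantity is recomputed without observation $j$. Let $\Omega_j=\{\Xi_{-j}\succeq cn_0I\}$ and $\Omega=\bigcap_j\Omega_j$.

**Lemma A.5.** *Under the assumptions of Theorem 3.5, $\mathbb P(\Omega)\to1$ for small $c$. On $\Omega$, the variables*
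$$
\sqrt{n_0/h}\,\|u_j\|,\qquad\|\mathbf d\|/\sqrt h,\qquad\operatorname{tr}\Lambda/h,\qquad\Big\|\sum_{j\in J}u_jS_j\Big\|
$$
*are bounded in every $L^s$. The same holds on $\Omega_j$ for $\|\mathbf d_{-j}\|/\sqrt h$ and $\operatorname{tr}\Lambda_{-j}/h$. Furthermore, $\bar\sigma^2-\sigma^2=O_p(n_0^{-1/2})$ and $\|\bar\beta-\beta\|=O_p(\sqrt h)$.*

**Proof of Lemma A.5.** By the Cauchy–Schwarz inequality, for a large constant $R$ and all unit vectors $v$,
$$
\mathbb E[(v^\top X)^2I(|X^\top\beta|\le R)]\ge1/2. \tag{11}
$$
When $|X_j^\top\beta|\le R$, the probability of retention is bounded below. So (10), applied to the vectors $I(j\in J)X_j$, and a union bound give $\mathbb P(\Omega)\to1$. Also $r\ge cn_0$ with probability tending to one.

On $\Omega$ we have
$$
\|u_j\|\le\frac{\|X_j\|}{cn_0},\qquad\|\mathbf d\|\le\frac{\|\sum_{j\in J}X_j\varepsilon_j\|}{cn_0},\qquad\Big\|\sum_{j\in J}u_jS_j\Big\|\le\frac{\|S\|}{\sqrt{cn_0}}.
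$$
The variable $\|X_j\|/\sqrt p$ is bounded in every $L^s$, and the vectors $I(j\in J)X_j\varepsilon_j$ are i.i.d. and centered. The moment bounds follow, using the Marcinkiewicz–Zygmund inequality for $\mathbf d$. The leave-one-out versions are identical.

By (8) and (9), the claim for $\bar\sigma^2$ reduces to $A^\top M\zeta-(1+\sigma^2)r=O_p(\sqrt{n_0})$, where $A=e+\xi$. Let $\bar A=\mathbb E[A\mid\mathcal G]$ and $\chi_i=\mathbb E[A_i^4+\zeta_i^4\mid\mathcal G]^{1/2}$. Given $\mathcal G$, the difference is centered with variance at most
$$
C\sum_{i,j}M_{ij}^2\chi_i\chi_j+C\sum_i\chi_i(M\bar A)_i^2 .
$$
The first sum is at most $\sum_i\chi_i^2=O_p(n_0)$.

For the second sum, use $(M\bar A)_i=(1-P_{ii})(\bar A_i-X_i^\top\hat\alpha_{-i})$, where $\hat\alpha_{-i}$ is the leave-one-out least squares coefficient of $\bar A$. This coefficient is independent of observation $i$, and $\|\hat\alpha_{-i}\|^2\le\sum_{j\ne i}\bar A_j^2/(cn_0)$ on $\Omega_i$. Hence the second sum has expectation $O(n_0)$ on $\Omega$.

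The claim for $\bar\beta$ follows from $\bar\beta-\beta=\mathbf d+(\sigma^2-\bar\sigma^2)\sum_ju_jS_j$. $\square$

**Lemma A.6.** *Under the same assumptions, $cI\preceq\mathbb E\mathbf s\mathbf s^\top\preceq CI$, $\max_{\mathcal T_n}\|\bar\rho_t\|=O_p(1)$, and*
$$
\max_{t\in\mathcal T_n}\|\bar\Sigma_t-\Sigma_t\|_{L^2}=O_p(h^{1/12}),
$$
*where the norm is taken over a new observation.*

**Proof of Lemma A.6.** The $2\times2$ information matrix of one observation for its index and $\sigma$ is continuous and positive definite. With (11), this gives the lower bound on $\mathbb E\mathbf s\mathbf s^\top$. The ratio $\phi/\Phi$ is Lipschitz, so $v^\top\mathbf s$ is bounded in every $L^s$ for unit $v$. In particular, $\|\rho_t\|\le C$.

Condition on the first block, with $\|\bar\beta-\beta\|+|\bar\sigma-\sigma|\le C\sqrt h$. The Lipschitz property gives $\|\bar m-m\|_{L^4}+\|v^\top(\bar{\mathbf s}-\mathbf s)\|_{L^4}\le C\sqrt h$.

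For every $y>0$, the indicators of $X^\top\bar\beta\le t$ and $X^\top\beta\le t$ differ with probability at most $2Ky+Ch/y^2$. Take $y=h^{1/3}$. Then $\Sigma_t^\circ=\bar m\,I(x^\top\bar\beta\le t)-\rho_t^\top\bar{\mathbf s}$ satisfies $\|\Sigma_t^\circ-\Sigma_t\|_{L^2}\le Ch^{1/12}$.

Summing over the second block,
$$
\bar\rho_t-\rho_t=\Big(n_0^{-1}\sum_j\bar{\mathbf s}_j\bar{\mathbf s}_j^\top\Big)^{-1}n_0^{-1}\sum_j\bar{\mathbf s}_j\Sigma_{tj}^\circ .
$$
By (10), the inverse has bounded norm with probability tending to one. Since $\mathbb E\mathbf s\Sigma_t=0$, the mean of the last average has norm at most $Ch^{1/12}$. Its total variance is at most $Ch$. A union bound gives $\max_t\|\bar\rho_t-\rho_t\|=O_p(h^{1/12}+L\sqrt h)$, and the lemma follows. $\square$

**Proof of Theorem 3.1.** Work on $\mathcal A_n$, which belongs to $\mathcal F$.

*Step 1 (representation).* Put $g_k=w_k^\top\mathbb E[S\mid\mathcal F]/r$ and $a_k=w_k-g_kw_0$. Both are $\mathcal F$-measurable. Lemma A.2 gives
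$$
g_k=O_\prec(1),\qquad\hat g_k-g_k=O_\prec(n^{-1/2}),\qquad\|a_k\|_{4,n}=O_\prec(1),\qquad w_0^\top\varepsilon=O_\prec(\sqrt n).
$$
Since $w_0^\top\mathbf X\beta=0$, equations (1) and (2) yield
$$
w_k^\top(Z-\mu)=w_k^\top\varepsilon-\hat g_kw_0^\top(\delta+\varepsilon)=a_k^\top\varepsilon+O_\prec(1).
$$
Hence $R_n=R_n^\circ+O_\prec(n^{-1/2})$, where $R_n^\circ=\max_kn^{-1/2}|a_k^\top\varepsilon|$.

*Step 2 (Gaussian comparison).* Given $\mathcal F$, the vector $(n^{-1/2}a_k^\top\varepsilon)_k$ has covariance
$$
C_{kl}=n^{-1}\sum_ia_{ki}a_{li}\,\mathbb E[\nu_i(\sigma^2)\mid\mathcal F].
$$
Let $\hat C$ be the covariance of the bootstrap vector. Replacing $(\hat g,\tilde\sigma^2)$ by $(g,\sigma^2)$ changes its entries by $O_\prec(n^{-1/2})$. Then (7), with $v_i=a_{ki}a_{li}$, gives $\max_{k,l}|\hat C_{kl}-C_{kl}|=O_\prec(n^{-1/2})$.

By Hölder's inequality,
$$
n^{-3/2}\sum_i\max_k|a_{ki}|^3\le n^{-5/4}\Big(\sum_{i,k}a_{ki}^4\Big)^{3/4}=O_\prec(N^{3/4}n^{-1/2})=O_\prec(n^{-1/8}).
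$$
Let $G$ be conditionally $N(0,(C_{kl}))$, and put $u=1/(4\log n)$ and $\epsilon_n=n^{-1/9}$. On an overwhelming event, Lemma A.4 compares both $R_n^\circ$ and $T_n^*$ with $\|G\|_\infty$, with shift $u$ and error at most $\epsilon_n$. Also $|R_n-R_n^\circ|\le u$ is overwhelming.

*Step 3 (quantiles).* Let $c(t)$ be the $(1-t)$-quantile of $\|G\|_\infty$ given $\mathcal F$. Step 2 gives
$$
c(\tau+\epsilon_n)-u\le\hat c_\tau\le c(\tau-\epsilon_n)+u .
$$
So $R_n>\hat c_\tau+4u$ implies $R_n^\circ>c(\tau+\epsilon_n)+2u$, which has conditional probability at most $\tau+2\epsilon_n$. Conversely, $R_n^\circ>c(\tau-\epsilon_n)-2u$ implies $R_n>\hat c_\tau-4u$, and has conditional probability at least $\tau-2\epsilon_n$. Taking expectations proves (i).

Under the conditions of (ii), $|\hat g_k|\le O_p(1)\|w_k\|_{4,n}$ uniformly in $k$. Hence
$$
\operatorname{tr}\hat C\le\|\nu(\tilde\sigma^2)\|_{2,n}\sum_k\big(\|w_k\|_{4,n}+|\hat g_k|\,\|w_0\|_{4,n}\big)^2=O_p(1).
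$$
The same argument bounds $\sum_kC_{kk}$. Markov's inequality proves (ii). $\square$

**Proof of Theorem 3.3.** The index weights satisfy $\|w_{kl}\|_{4,n}\le1/((k+1)l)$. By Theorem 3.1(ii), $\hat c_\tau$ and $R_n$ are $O_p(1)$. Moreover,
$$
T_n\ge\lambda_n\max_{k,l}|w_{kl}^\top M\Delta|/n-R_n .
$$
It suffices to bound this maximum away from zero in probability.

A continuous function of polynomial growth can be approximated arbitrarily well by polynomials in the norm $\sup_x|\cdot|\,e^{-|x|/2}$ (Bernstein's approximation problem; see Lubinsky, 2007, Section 1). By (A2), there is therefore a fixed polynomial $Q$, of degree $k_0$ say, with $\|\Delta-Q(z)\|_{2,n}\le1/(2K)$ with probability tending to one. On this event,
$$
n^{-1}Q(z)^\top M\Delta\ge\|M\Delta\|_{2,n}^2-\frac{\|M\Delta\|_{2,n}}{2K}\ge\frac1{2K^2}.
$$
Hence $\max_{k\le k_0}|(z^k)^\top M\Delta|\ge cn$.

Fix $\epsilon>0$, and apply Lemma A.3 with $v=M\Delta$. There are constants $c_1,K_1>0$ such that the following hold with probability at least $1-\epsilon$ for large $n$. First, $\|M\Delta\|_{4,n}\le K_1$. Second, for some $k\le k_0$, the vector $\bar F=F_k/\|F_k\|_{2,n}$ satisfies $|\bar F^\top M\Delta|\ge c_1n$.

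The vectors $\pm(l/K_1)M\Delta$ lie in the set onto which $\Pi_l$ projects. The variational inequality for a convex projection gives
$$
\frac l{K_1}\big|(\bar F-\Pi_l\bar F)^\top M\Delta\big|\le(\bar F-\Pi_l\bar F)^\top\Pi_l\bar F\le\|\bar F\|^2=n .
$$
With $l=\lceil2K_1/c_1\rceil$ we obtain $|w_{kl}^\top M\Delta|/n\ge c_1/\{2(k_0+1)l^2\}$, as required. $\square$

**Proof of Theorem 3.4.** The span of the design equals the span of $\mathbf 1$, $z$ and the columns of an $n\times(p-2)$ standard Gaussian matrix $G$ that is independent of $z$.

*Part (i).* We verify (A2). Integration by parts gives $\mathbb E\psi(\Gamma)=0$ and $\mathbb E[\Gamma\psi(\Gamma)]=-1$. Thus $\mathbb E(b/\Gamma)^2=1$ and $\mathbb E\Gamma=b\{1+\mathbb E(b/\Gamma)\}\le2b$. Consequently,
$$
\mathbb P(0<Y_i\le\Gamma_i+\Gamma_i')\le\frac{4b}{\sigma\sqrt{2\pi}}\le\frac{2b}\sigma .
$$
So $r=|J|-p\ge cn$ with probability tending to one. The condition on $\sum_ie^{|z_i|}$ follows from the law of large numbers.

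Let $v$ be the residual of $\Delta$ on $(\mathbf 1,z)$ over $J$. For large $n$, the set $J$ contains $\{i:z_i>0,\ e_i-\Gamma_i-\Gamma_i'>1\}$. The functions $1$, $x$ and $a(x)$ are linearly independent on $(0,\infty)$. The law of large numbers for their Gram matrix gives $\|v\|_{2,n}\ge c$ with probability tending to one. It also bounds the two regression coefficients, so $\|v\|_{4,n}=O_p(1)$.

The matrix $G$ is independent of $(J,z)$. Given $(J,z)$, therefore, $M$ projects onto a uniformly distributed $r$-dimensional subspace of $\{\mathbf 1,z\}^\perp$. Hence
$$
M\Delta=Mv=Bv+\sqrt{B(1-B)}\,\|v\|\,\vartheta .
$$
Here $B$ is $\mathrm{Beta}(r/2,(p-2)/2)$, and $\vartheta$ is uniform on the unit sphere of a subspace of dimension $|J|-3$. We have $B=r/(|J|-2)+o_p(1)$ and $\sum_i\vartheta_i^4=O_p(1/n)$. Since $\|M\Delta\|^2=B\|v\|^2$, the remaining conditions of (A2) follow.

*Part (ii).* Now $\pi_+=\Phi(z_0)$. Choose $\epsilon>0$ with $\Phi(z_0+\epsilon)<\kappa$, and let $I_+=\{i:z_i>-\epsilon\}$. With probability tending to one, the rows of $G$ in $I_+$ have full row rank and smallest singular value at least $c\sqrt n$.

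Let $v$ be the minimum-norm solution of the equations $G_i^\top v=\Delta_i$, $i\in I_+$. Then $\|v\|=O_p(1)$, and given $z$ the vector $v$ is independent of the other rows. The mean vector
$$
\mu'=\mathbf X\beta+\lambda_nn^{-1/2}Gv
$$
satisfies $H_0$ and equals $\mu$ on $I_+$. Outside $I_+$,
$$
\sum_i(\mu_i'-\mu_i)^2=O_p(\lambda_n^2),\qquad\max_i|\mu_i'-\mu_i|=O_p\big(\lambda_n\sqrt{(\log n)/n}\big)=o_p(\gamma_n).
$$
For the last equality, treat the cases $\lambda_n\le n^{1/4}$ and $\lambda_n>n^{1/4}$ separately; in the second, $\log n=o(\gamma_n^2)$. So both means are at most $-\epsilon\gamma_n/2$ outside $I_+$, with probability tending to one.

At $\mu_i=\sigma x\le0$, the Fisher information of one observation for $\mu_i$ is
$$
\sigma^{-2}\{\Phi(x)-x\phi(x)+\phi(x)^2/\Phi(-x)\}\le Ce^{-x^2/4}.
$$
Given $\mathbf X$, the squared Hellinger distance between the laws of the sample under $\mu$ and $\mu'$ is therefore $O_p(\lambda_n^2e^{-c\gamma_n^2})=o_p(1)$. Their total variation distance tends to zero in probability, which proves (ii). $\square$

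**Proof of Theorem 3.5.** Put $\epsilon=h^{1/12}$. Condition on the first two blocks. At the cost of an arbitrarily small probability, assume that the $O_p$ bounds of Lemmas A.5 and A.6 hold with a fixed constant. The symbols $\mathbf d$, $\Lambda$, $u_j$, $\Omega$ and $\mathcal F$ now refer to the third block. Constants are uniform in $t\in\mathcal T_n$.

*Step 1 (smoothness).* The function $y\mapsto\bar\Sigma_t(x,\max(0,y))$ is constant for $y\le0$ and quadratic for $y>0$. Its coefficients are bounded by a function $B_t(x)$ such that $B_t(X)$ is bounded in every $L^s$. Its second distributional derivative is a bounded function plus multiples of the Dirac mass at zero and its derivative. Hence, for $v\ge\bar\sigma^2/2$,
$$
\partial_v\Psi_t=\tfrac12\partial_\eta^2\Psi_t,\qquad|\partial_\eta^k\Psi_t(x;\eta,v)|\le CB_t(x),\quad k=2,3,4. \tag{12}
$$
For bounded $v$ in this range, also $|\partial_\eta\Psi_t|\le CB_t(x)(1+|\eta|)$.

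Let $\mathbb E_X$ integrate over a new regressor $X$, and define
$$
\Theta(\mathbf a,A)=\mathbb E_X\Psi_t\big(X;\,X^\top(\beta+\mathbf a),\ \max\{\bar\sigma^2-X^\top AX,\ \bar\sigma^2/2\}\big).
$$
Write $\nabla$ for the gradient in $\mathbf a$ and $\|\cdot\|_*$ for the nuclear norm. By (12),
$$
\|\nabla\Theta(\mathbf a,A)-\nabla\Theta(\mathbf a',A')\|\le C\big(\|\mathbf a-\mathbf a'\|+\|A-A'\|_*\big). \tag{13}
$$
At the true parameter, the map $(\beta,\sigma)\mapsto\mathbb E_X\Psi_t(X;X^\top\beta,\sigma^2)$ has value $\mathbb E\bar\Sigma_t$. Its gradient there is $\mathbb E[\bar\Sigma_t\mathbf s]=\mathbb E[(\bar\Sigma_t-\Sigma_t)\mathbf s]$, which has norm at most $C\epsilon$. Since $|\bar\sigma^2-\sigma^2|\le Cn_0^{-1/2}$,
$$
\|\nabla\Theta(0,0)\|\le C\epsilon,\qquad|\Theta(0,0)-\mathbb E\bar\Sigma_t|\le C\epsilon n_0^{-1/2}. \tag{14}
$$

Let $\Omega'=\Omega\cap\{\operatorname{tr}\Lambda\le\sqrt h,\ \|\Lambda\|\le n_0^{-1/2}\}$, which belongs to $\mathcal F$. Its probability tends to one, by Lemma A.5 and because $\|\Lambda\|\le\max_j\bar\nu_j/(cn_0)$ on $\Omega$. Steps 2–4 show that
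$$
\mathbb E\big[I(\Omega')\,|\Theta(\check\beta-\beta,\check\Lambda)-\Theta(0,0)|\big]\le C\epsilon n_0^{-1/2}. \tag{15}
$$

*Step 2 (replacement by $(\mathbf d,\Lambda)$).* Write
$$
\check\Lambda-\Lambda=\sum_j\{\nu_j(\bar\sigma^2)-\nu_j(\sigma^2)\}u_ju_j^\top+\sum_j\{\nu_j(\sigma^2)-\bar\nu_j\}u_ju_j^\top=:A_1+A_2 .
$$
On $\Omega$, the expectation of $\|A_1\|_*$ is at most $Chn_0^{-1/2}$. The terms of $A_2$ are independent and centered given $\mathcal F$, so
$$
\mathbb E\big[I(\Omega)\,\mathbb E_X(X^\top A_2X)^2\big]\le C\,\mathbb E\Big[I(\Omega)\sum_j\|u_j\|^4\nu_j(\sigma^2)^2\Big]\le Ch^2/n_0 .
$$
By (12), replacing $\check\Lambda$ by $\Lambda$ costs at most $Chn_0^{-1/2}$ in (15).

Next, $\check\beta-\beta-\mathbf d=(\sigma^2-\bar\sigma^2)\sum_ju_jS_j$. By (13), (14) and Lemma A.5, replacing $\check\beta-\beta$ by $\mathbf d$ costs at most $C\epsilon n_0^{-1/2}$.

*Step 3 (conditional mean).* Fix $x$ and condition on $\mathcal F$. In $x^\top\mathbf d=\sum_jx^\top u_j\,\varepsilon_j$, replace the $\varepsilon_j$ one at a time by independent $N(0,\bar\nu_j)$ variables. By (12), the mean of the integrand of $\Theta(\mathbf d,\Lambda)$ changes by at most
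$$
CB_t(x)\sum_j|x^\top u_j|^3\,\mathbb E[|\varepsilon_j|^3\mid\mathcal F].
$$
After integration over $x$, this has expectation at most $Ch^{3/2}n_0^{-1/2}$ on $\Omega$.

Once the replacement is complete, the Gaussian variances add, and the mean is exactly
$$
\Psi_t\big(x;\,x^\top\beta,\ \bar\sigma^2+(x^\top\Lambda x-\bar\sigma^2/2)_+\big).
$$
To remove the positive part, let $g$ be standard Gaussian in $\mathbb R^p$ and let $s=c\sqrt{n_0}$ with $c$ small. On $\Omega'$, (A3) gives
$$
\mathbb E_Xe^{sX^\top\Lambda X}=\mathbb E_g\mathbb E_X\cosh\big(\sqrt{2s}\,g^\top\Lambda^{1/2}X\big)\le\mathbb E_ge^{Csg^\top\Lambda g}\le e^{2Cs\operatorname{tr}\Lambda}.
$$
Thus $\mathbb E_X(X^\top\Lambda X-\bar\sigma^2/2)_+^2\le Ce^{-c\sqrt{n_0}}$. It follows that $|\mathbb E[\Theta(\mathbf d,\Lambda)\mid\mathcal F]-\Theta(0,0)|$ has expectation at most $C\epsilon n_0^{-1/2}$ on $\Omega'$.

*Step 4 (conditional variance).* The Efron–Stein inequality gives
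$$
\operatorname{Var}(\Theta(\mathbf d,\Lambda)\mid\mathcal F)\le\sum_{j\in J}\mathbb E\big[\{\Theta(\mathbf d,\Lambda)-\Theta(\mathbf d-u_j\varepsilon_j,\Lambda)\}^2\mid\mathcal F\big].
$$
The least squares updating formulas are
$$
u_j=\frac{\Xi_{-j}^{-1}X_j}{1+X_j^\top\Xi_{-j}^{-1}X_j},\qquad\mathbf d=\mathbf d_{-j}+u_j(\varepsilon_j-X_j^\top\mathbf d_{-j}),
$$
$$
\Lambda=(I-u_jX_j^\top)\Lambda_{-j}(I-X_ju_j^\top)+\bar\nu_ju_ju_j^\top .
$$
The leave-one-out quantities are independent of $(X_j,\omega_j)$. By the mean value theorem and (13), the $j$th difference is at most
$$
|\varepsilon_j|\,\big|X_j^\top\Xi_{-j}^{-1}\nabla\Theta(\mathbf d_{-j},\Lambda_{-j})\big|+C\|u_j\|^2\,|\varepsilon_j|\,\Upsilon_j
$$
in absolute value, where
$$
\Upsilon_j=|\varepsilon_j|+|X_j^\top\mathbf d_{-j}|+\|\Lambda_{-j}X_j\|+\|u_j\|(X_j^\top\Lambda_{-j}X_j+\bar\nu_j).
$$
By Lemma A.5, $\Upsilon_j$ is bounded in every $L^s$ on $\Omega$, so the second term has second moment at most $Ch^2/n_0^2$ there. By independence, (13) and (14), the first term has second moment at most $C\epsilon^2/n_0^2$ on $\Omega_j$. The conditional variance therefore has expectation at most $C\epsilon^2/n_0$ on $\Omega$. This completes the proof of (15).

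*Step 5 (representation).* Given the three auxiliary blocks, the summands of $\hat U_n(t)$ are i.i.d. with mean $\mathbb E\bar\Sigma_t-\Theta(\check\beta-\beta,\check\Lambda)$. By (14), (15) and a union bound, $\sqrt{n_1}$ times this mean is $O_p(L^{5/2}\epsilon)=o_p(1)$, uniformly on $\mathcal T_n$.

Next, $\Psi_t(X;X^\top\beta,\sigma^2)=\mathbb E[\bar\Sigma_t-\Sigma_t\mid X]$. Also $\|\check\beta-\beta\|=O_p(\sqrt h)$ and $\operatorname{tr}\check\Lambda=O_p(h)$. By Step 1, each summand differs from $\Sigma_t$ by $O_p(\epsilon)$ in $L^2$, uniformly in $t$. Chebyshev's inequality and a union bound give
$$
\max_{t\in\mathcal T_n}\Big|\hat U_n(t)-n_1^{-1/2}\sum_{i\in\text{main block}}\Sigma_t(X_i,Y_i)\Big|=o_p(1). \tag{16}
$$

*Step 6 (weak convergence and bootstrap).* Let $A_n(t)=\mathbb E[m^2I(X^\top\beta\le t)]$. Since $\mathbb E[m^2\mid X]\le1$, (A3) makes these functions equicontinuous on $[-\infty,\infty]$. Consider normalized sums of $\Sigma_t$ over any diverging number of observations.

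The part $m\,I(X^\top\beta\le t)$ is indexed by a fixed VC class of functions of $(m,X^\top\beta)$, whose envelope has bounded fourth moment. It is asymptotically equicontinuous by van der Vaart and Wellner (1996, Theorem 2.8.3).

For the part $\rho_t^\top\mathbf s$, Lemma A.6 gives $\|\rho_t-\rho_{t'}\|^2\le C|A_n(t)-A_n(t')|$. Its increments thus have fourth moments at most $C|A_n(t)-A_n(t')|^2$, and Kolmogorov's criterion applies.

Lyapunov's theorem now gives weak convergence to a continuous Gaussian process $U_\infty$. In particular, the auxiliary blocks contribute $O_p(L^{-1/2})$ to $\mathbb U_n$, uniformly in $t$. So (16) gives the stated representation, and equicontinuity gives $KS_n=\sup_t|\mathbb U_n(t)|+o_p(1)$.

On the grid, the conditional covariance of $\hat U_n^*$ differs from $\mathbb E\Sigma_t\Sigma_{t'}$ by $O_p(\epsilon+L^2n^{-1/2})$, uniformly. The Gaussian processes with the latter kernels converge weakly to $U_\infty$, by the same increment bound. Lemma A.4 with $N=2L^2+1$ then proves the claim for $KS_n^*$.

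The distribution function of $\sup_t|U_\infty(t)|$ is continuous, and it is strictly increasing on $(0,\infty)$ (Bogachev, 1998, Chapter 4). The bootstrap quantile therefore converges to the limiting quantile, and the test agrees with the oracle test with null probability tending to one. Contiguity carries this agreement over to the alternatives. $\square$
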